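# Online Search over Networks of Lossy Inventories: Optimal Algorithms with and without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal competitive ratio for trading energy with networks of imperfect storage units. An operator sells its generation, or buys its load, at prices that vary by a factor $\theta$. Storage has round-trip efficiency $\rho$ and usage cost $\delta$. Prices, quantities, line capacities and the availability of each unit are adversarial. We give the exact optimal ratio for both selling and buying, at all values of these parameters for which storage is costly and useful. For selling with $\rho<1$, it is $(1+o(1))\ln^2\theta/\ln(1/\rho)$, however large the network is. Conversion loss is what makes such a guarantee possible: with usage costs alone, the ratio is linear in $\theta$. For buying, it is always linear in $\theta$. A deterministic, memoryless algorithm attains these ratios, and no randomized algorithm does better, even for identical batteries on a single bus. Given untrusted predictions, we obtain consistency $1+\varepsilon$ together with exactly the optimal robustness, up to an additive constant that does not depend on the horizon.

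## 1 Introduction

Storage increasingly enters electricity markets in fleets, such as home batteries, electric vehicles, and grid batteries behind congested lines. The operator must decide when to trade and also where to keep the energy. A good price is of no use if the charged units cannot reach the market, and each move of energy between units wastes some of it.

The question of when to trade is the online search problem [1, 2]. If prices vary by a factor $\theta$, its optimal competitive ratio is $\Theta(\ln\theta)$ for selling and $\Theta(\sqrt\theta)$ for buying. Yang et al. [3] obtained the optimal ratio for buying with one lossless inventory, and Lechowicz et al. [4] added flexible demand and switching costs. Lee, Sun, Hajiesmaili and Lui [5] studied online search with inventory dynamics (OSID) under untrusted predictions. They also formulated OSID with conversion loss and usage cost, but evaluated that version only numerically and left its analysis open. Threshold policies for one imperfect battery appear in [6], and regret bounds for one store under stochastic prices in [7].

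Less is known about several inventories. If they are filled once and then sold off, a ratio below $\ln\theta+2$ is achievable [8, 9, 10]. Kang et al. [11] allow exogenous replenishment. Azar et al. [12] allow purchases, and obtain logarithmic ratios against a benchmark that pays inflated prices. These models do not move stock from one inventory to another. Work that does allow such moves relies on stochastic inputs [13], or on buffers larger than those of the benchmark [14]. Angeli et al. [15] showed by example that a partially available fleet has no causal policy that is always optimal.

We ask how much foresight is worth to the operator of a real storage network. To our knowledge, no tight ratio was known for this problem, nor any ratio that is both sublinear in $\theta$ and independent of the network.

### 1.1 Contributions

**Exact ratios for networks with inventory costs.** We extend the cost-aware model of [5] to arbitrary time-varying networks and find the optimal ratio over this class (Theorem 3.1). For selling, it grows as $\ln^2\theta/\ln(1/\rho)$. Informally, a unit of energy can afford about $\ln\theta/\ln(1/\rho)$ passes through storage, and each pass poses a new search problem that adds $\ln\theta$ to the ratio. If there is no usage cost and the loss tends to zero, the ratio rises to $\theta$, which is also the ratio of never using storage.

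**One curve for both bounds.** The algorithm and the adversary are built from the same polygonal curve. The form of the algorithm, which maximizes payoff at level-dependent prices, follows [8, 9, 12], and the accounting for price changes is related to the dual fitting in [12]. Hiding the offline choice among indistinguishable units goes back to [16]. The new parts are the curve and a stationary adversary that repeats this hiding forever on a fixed fleet. Because it is stationary, the lower bound survives any additive constant.

**Predictions at no cost in robustness.** A single search problem has a real trade-off between consistency and robustness [5]. We show that for storage networks, an additive constant proportional to the total capacity removes the trade-off (Theorem 4.1). This part adapts known methods for combining online algorithms [17, 18, 19]. The additional step is to change policies when the network does not allow inventory levels to be changed on demand.

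## 2 Problem Statement

### 2.1 Online search over a network of inventories

Prices lie in a known range $[L,U]$ with $L>0$, and $\theta=U/L$. There are finitely many inventories, initially empty, with capacities $B_i$ and total capacity $B$. In each slot $t=1,\dots,T$ the operator observes:

- suppliers, each with an ask price, and customers, each with a bid price;
- finitely many *routes*, each from a supplier or an inventory to a customer or an inventory;
- a nonempty compact convex set $\mathcal Y_t$ of nonnegative route flows, which is closed under decreasing any flow.

The set $\mathcal Y_t$ can express line capacities, rate limits, market depth and unavailable units. The operator chooses $y\in\mathcal Y_t$ without knowing the future. If $I_i$ and $O_i$ are the resulting flows into and out of inventory $i$, its level must satisfy

$$s_{i,t}=s_{i,t-1}+I_i-O_i/\rho\in[0,B_i].$$

Here $\rho\in(0,1]$ is the product of the charging and discharging efficiencies, and levels are measured in units of energy charged. Stored energy may also be discarded between slots. Each unit charged or discharged costs $\delta\ge0$. The payoff of the slot is

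$$V_t=b_t+(\text{bids received})-(\text{asks paid})-\delta\sum_i(I_i+O_i).\tag{1}$$

There are two versions of the problem.

- **Selling.** The suppliers are the operator's generators. They produce $a_t$ in total, and no $y\in\mathcal Y_t$ draws more. Unrouted energy is sold at $L$. Thus every ask is $L$ and $b_t=La_t$.
- **Buying.** The customers are the operator's loads. They need $a_t$ in total, and no $y\in\mathcal Y_t$ delivers more. Unserved load is covered at $U$. Thus every bid is $U$ and $b_t=-Ua_t$, and $-V_t$ is the cost of the slot.

With one inventory and one unlimited market, these are the continuous max-OSID and min-OSID problems of [5], with the inventory costs introduced there.

### 2.2 Worst-case optimized algorithms

Write $V=\sum_tV_t$, and let OPT be the offline optimum. An algorithm is *$\alpha$-competitive* for selling if $V(\mathrm{OPT})\le\alpha\,\mathbb E V(\mathrm{ALG})+C$. It is *$\varphi$-competitive* for buying if its expected cost is at most $\varphi$ times that of OPT, plus $C$. The constant $C$ may depend on the inventories, but not on $T$ or on the input. An additive term is also used in [3, 5], since an online algorithm can be left holding stock.

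The two inventory costs enter through the break-even resale price of a unit charged at price $x$:

$$\tau(x)=\frac{x+\delta}{\rho}+\delta .$$

We write $\tau^j$ for its iterates. We assume $(\rho,\delta)\ne(1,0)$. We also assume $\tau(L)<U$, since storage is otherwise useless. The number of storage passes that a unit worth $z$ can afford, when it will be sold at $y$, is

$$n_y(z)=\#\{j\ge1:\tau^j(z)\le y\}.$$

### 2.3 Learning-augmented algorithms

**Prediction model.** Predictions take the form of a feasible schedule ADV whose decision for slot $t$ is announced in slot $t$. For example, ADV may come from a controller that uses learned forecasts. Following [20, 5], an algorithm is *$\gamma$-robust* if it is $\gamma$-competitive for every ADV. It is *$\eta$-consistent* if it is $\eta$-competitive with ADV in place of OPT. In particular, it is then $\eta$-competitive whenever the predictions lead to an optimal schedule.

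## 3 Optimal Algorithms for Networks of Inventories

Let $\Lambda_n=\rho^n\tau^n(L)$. Define $\alpha_*$ and $\varphi_*$ as solutions of

$$\alpha=1+\int_{\alpha L}^{\tau(\alpha L)}\frac{n_U(z)^2}{z}\,dz,\qquad\quad 1-\frac1\varphi=\int_L^{\tau(L)}\frac{n_{U/\varphi}(z)^2}{\Lambda_{n_{U/\varphi}(z)}}\,dz.\tag{2}$$

Each integral is continuous in its parameter, positive at $1$ and zero at $\theta$. Hence solutions exist in $(1,\theta)$. Our proofs apply to any solution, so they also show that the solutions are unique.

**Theorem 3.1.** *The optimal competitive ratio over networks of inventories is $\alpha_*$ for selling and $\varphi_*$ for buying, for deterministic and randomized algorithms alike.*

This follows from Theorems 3.4 and 3.5. The next statement, proved in Appendix A.2, evaluates the ratios.

**Corollary 3.2.** *If $\delta=0$, put $\lambda=\ln(1/\rho)$ and $Y=\ln(\rho\theta/\alpha_*)$, and let $\xi$ be the fractional part of $Y/\lambda$. Then*

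$$\alpha_*=1+Y^2/\lambda+\lambda\,\xi(1-\xi),$$

*and $\alpha_*\to\theta$ as $\rho\to1$. For any fixed $L,\rho,\delta$, as $\theta\to\infty$,*

$$\alpha_*\sim\frac{\ln^2\theta}{\ln(1/\rho)}\ \text{ if }\rho<1,\qquad \alpha_*\sim\frac{\theta}{1+\sqrt{2\delta/L}}\ \text{ if }\rho=1,\qquad \varphi_*=\Theta(\theta).$$

For example, take $\rho=0.85$ and $\delta=0$. At $\theta=10$, $50$ and $1000$, the ratio $\alpha_*$ is about $4.2$, $11.5$ and $50.3$. Selling immediately has ratio $8.5$, $42.5$ and $850$.

### 3.1 The shadow-price curve

We treat both versions together. Put $\beta=\alpha_*$ for selling and $\beta=1/\varphi_*$ for buying. In both cases the target is $V(\mathrm{OPT})\le\beta V(\mathrm{ALG})+C$. Define

$$\underline x=\max(1,\beta)L,\qquad \overline x=\min(1,\beta)U,\qquad d=n_{\overline x}(\underline x),\qquad z^*=\tau^{-d}(\overline x).$$

The integral in (2) is positive, so $d\ge1$. Also $z^*\in[\underline x,\tau(\underline x))$. The function $n_{\overline x}$ equals $d$ on $[\underline x,z^*]$ and $d-1$ on $(z^*,\tau(\underline x))$. For $n\ge1$, let

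$$A(z)=L+\frac{z-\underline x}{\beta},\qquad w_n(z)=\begin{cases}(1-1/\alpha_*)\,z/n&\text{for selling},\\ (\varphi_*-1)\Lambda_n/n&\text{for buying}.\end{cases}$$

If $d\ge2$, put $w^-=\rho\,w_{d-1}(\tau(\underline x))$ and $w^+=w_{d-1}(z^*)$. If $d=1$, put $w^-=w_1(\underline x)$ and $w^+=w_1(z^*)$.

The curve $\Gamma(u)=(X(u),M(u),H(u))$, for $u\in[0,4d+3]$, is linear between consecutive integers. Its first four corners are

$$\begin{aligned}\Gamma(0)&=\big(\underline x,\ L-d(w^--w_d(\underline x)),\ w^-\big),&\Gamma(1)&=\big(\underline x,\ L,\ w_d(\underline x)\big),\\ \Gamma(2)&=\big(z^*,\ A(z^*),\ w_d(z^*)\big),&\Gamma(3)&=\big(z^*,\ A(z^*),\ w^+\big),\end{aligned}$$

and it continues by the affine shift

$$\Gamma(u+4)=\big(\tau(X(u)),\ \tau(M(u)+H(u)),\ H(u)/\rho\big).\tag{3}$$

One can read $X$ as the value of energy in an inventory to the offline schedule. Its value to the online algorithm is $M$ if the offline schedule has that inventory empty, and $M+H$ if it has it full. Equation (3) says that both values are preserved when energy passes from one inventory to the next.

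We use only the following properties, which are verified in Appendix A.1.

**Lemma 3.3.** *Let $e=\beta M-X$.*

*(a) $H>0$, and $X$, $e$ and $M$ are nondecreasing. Moreover $X=\underline x$ on $[0,1]$ and $X=\overline x$ on $[4d+2,4d+3]$.*

*(b) $e(1)=\beta L-\underline x$, and $e\le\beta L-\underline x$ on $[0,\min(4,4d-1)]$.*

*(c) $e\le(\beta-1)^+X$ on $[1,4d+2]$, and $e\ge(\beta-1)^+X$ on $[\max(4,4d-1),4d+3]$.*

*(d) $\int_0^{4d-1}dX/H=\beta$.*

### 3.2 Lower bound

A *single-bus slot* connects a subset of the inventories to each other and to at most one supplier or customer. That party has a limited quantity, and all line limits are too large to matter. This describes a fleet whose members are plugged in at different times.

**Theorem 3.4.** *No randomized online algorithm has a ratio below $\alpha_*$ for selling or below $\varphi_*$ for buying. This holds against an oblivious adversary, with unit capacities and single-bus slots.*

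**Proof.** Each inventory carries a label that moves randomly along the curve. The offline schedule knows the next label of each inventory, and the online algorithm does not.

*Step 1: a circulation of labels.* Fix a large integer $K$, and put $P=4K$ and $R=(4d-1)K$. For $0\le k\le R+P$, write $(x_k,m_k,h_k)=\Gamma(k/K)$ and $m'_k=m_k+h_k$. By (3), for $k\le R$,

$$x_{k+P}=\tau(x_k),\qquad m_{k+P}=\tau(m'_k),\qquad h_{k+P}=h_k/\rho.\tag{4}$$

The labels are $E_k$ and $F_k$ for $0\le k\le R$. They indicate that the offline schedule has the inventory empty or full. We place the following flows between labels.

- $F_k\to F_{k+1}$ and $E_{k+1}\to E_k$ each carry $f_k=1/h_k$, for $0\le k<R$. We set $f_{-1}=f_R=0$.
- $E_k\to F_k$ carries $c_k=(m_k-m_{k-1})/(h_{k-1}h_k)$ for $k\ge1$, and $c_0=1/h_0$.
- $F_k\to E_k$ carries $g_k=(m'_k-m'_{k-1})/(h_{k-1}h_k)$ for $k\ge1$, with an extra $1/h_R$ added when $k=R$. We set $g_0=0$.

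These flows are nonnegative by Lemma 3.3(a) and (4). They satisfy $c_k-g_k=f_k-f_{k-1}$ for all $k$, so they form a circulation.

For $0\le k\le R+P$, define the imbalance $\Delta_k=c_k-\rho g_{k-P}$, where out-of-range terms are zero. By (4), $\Delta_k=0$ for $P<k\le R$. Since $g_0=0$,

$$\Delta_k>0\ \Rightarrow\ k\le\min(P,R),\qquad\quad \Delta_k<0\ \Rightarrow\ k>\max(P,R).\tag{5}$$

*Step 2: the instance.* Fix a large integer $N$. By the integrality theorem for circulations, we can change each flow by at most $1/N$ so that $N$ times the result is an integer circulation. Steps 2 and 3 use these rounded flows and their imbalances.

Give each label to as many unit inventories as the integer circulation carries through it. After every round, the inventories with a given label are split uniformly at random among its outgoing arcs, in exactly the prescribed numbers. The number of inventories with each label therefore never changes.

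A round has one single-bus slot for each $k=0,\dots,R+P$. Slot $k$ connects the inventories labelled $E_k$ and $F_{k-P}$.

- If $\Delta_k>0$, it also has a supplier with quantity $N\Delta_k$ and ask $L$.
- If $\Delta_k<0$, it also has a customer with quantity $N|\Delta_k|$ and bid $p_k$. Here $p_k=x_k$ for selling and $p_k=U$ for buying.

The terms $b_t$ of a round sum to $Nb$, where $b=L\sum_k\Delta_k^+$ for selling and $b=-U\sum_k\Delta_k^-$ for buying. One initial slot offers enough supply to fill every inventory.

The offline schedule starts every round with the $F$ inventories full and the $E$ inventories empty. In slot $k$ it fills those about to move from $E_k$ to $F_k$, and empties those about to move from $F_{k-P}$ to $E_{k-P}$. The supplier or customer covers the difference exactly. Its payoff per round is $Nv^*$, where

$$v^*=b+\sum_k\big(p_k\Delta_k^--L\Delta_k^+\big)-\delta\sum_k(c_k+\rho g_k).\tag{6}$$

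*Step 3: a bound for every online algorithm.* Give label $E_k$ the weight $m_k$ and label $F_k$ the weight $m'_k$. The *drift* $D(z)$ of a label $z$ is the sum, over its outgoing arcs, of flow times change in weight. We claim that the expected online payoff over $Q$ rounds is at most $QNv$ plus a term independent of $Q$, where

$$v=b+\sum_k\big((m_k-L)^+\Delta_k^++(p_k-m_k)^+\Delta_k^-\big)+\sum_zD(z)^+.\tag{7}$$

First clip all weights to $[L,U]$, and denote clipping by a tilde. This does not increase $\sum D^+$, for the following reason. In a circulation the drifts sum to zero, so $\sum D^+=\sum D^-$. Raising the weights below $L$ to $L$ gives the raised labels nonnegative drift, and does not lower the drift of any other label. Thus $\sum D^-$ does not increase. Symmetrically, lowering the weights above $U$ does not increase $\sum D^+$.

Let $Z=\sum_i(\tilde w_i+\delta)s_i$, where $s_i$ is the online level and $w_i$ is the weight of the label of $i$. Discarding energy lowers $Z$. One unit of flow on a route changes payoff plus $Z$ by the value of its destination minus the value of its origin. An inventory has value $\tilde w_i$ as a destination and $\tau(\tilde w_i)$ as an origin. The value of a supplier or customer is its price.

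Every inventory in slot $k$ satisfies

$$\tilde w_i\le\tilde m_k\le\tau(\tilde w_i).$$

This is immediate for label $E_k$. For label $F_{k-P}$ we have $\tau(w_i)=m_k$. The first inequality is then trivial if $w_i\le L$, and follows from $w_i\le\tau(w_i)$ otherwise. The second is trivial if $w_i\ge U$, and otherwise $\tau(\tilde w_i)\ge\max(m_k,L)\ge\tilde m_k$.

Now compare both ends of each route with $\tilde m_k$. An inventory at either end contributes at most zero. The supplier contributes at most $(m_k-L)^+$ per unit, and the customer at most $(p_k-m_k)^+$. This gives the middle term of (7).

Given the current labels, the relabelling is independent of the online levels at the end of the round. These levels lie in $[0,1]$, so relabelling raises $Z$ by at most $N\sum D^+$ in expectation. Since $Z$ is bounded, the claim follows.

*Step 4: comparison.* For fixed $K$, expressions (6) and (7) are continuous in the flows. We may therefore evaluate them at the unrounded flows, with an error that vanishes as $N\to\infty$.

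Let $S=\sum_{k<R}(x_{k+1}-x_k)/h_k$. By Lemma 3.3(d), $S\to\beta$ as $K\to\infty$. Using $\rho\tau(x)=x+\delta(1+\rho)$, then $\sum c_k=\sum g_k$ and summation by parts,

$$\sum_kx_k\Delta_k=\sum_{k\le R}x_k(c_k-g_k)-\delta(1+\rho)\sum_kg_k=-S-\delta\sum_k(c_k+\rho g_k).$$

Substituting this and the definition of $b$ in (6) gives

$$v^*=\beta b+S+\sum_k\Big((x_k-\underline x)\Delta_k^++\big(\min(1,\beta)p_k-x_k\big)\Delta_k^-\Big).\tag{8}$$

All terms of the sum are nonnegative. By (5) and Lemma 3.3(b),

$$\beta(m_k-L)^+\le x_k-\underline x\qquad\text{whenever }\Delta_k>0.$$

If $\Delta_k<0$, then (5) and Lemma 3.3(c) give $\beta m_k\ge\max(1,\beta)x_k$. In both versions this implies

$$\beta(p_k-m_k)^+\le\min(1,\beta)p_k-x_k\qquad\text{whenever }\Delta_k<0.$$

It remains to bound the drifts. We have $D(E_0)=1$ and $D(E_k)=0$ for $k\ge1$. Put $q_k=(m'_{k+1}-m'_k)/h_k$ and $q_{-1}=0$. Then $D(F_k)=q_k-q_{k-1}$ for $k<R$, and $D(F_R)<0$. The sequence $q_k$ is $O(1/K)$ and is monotone on each of the $4d-1$ segments. Hence $\sum D^+\le1+O(1/K)$.

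Comparing (7) with (8), for every $\varepsilon>0$ we can choose $K$ and then $N$ so that

$$\beta v\le v^*+\varepsilon.$$

Moreover, $|v^*|$ stays bounded away from zero. For selling, (8) gives $v^*\ge S$. For buying, (6) gives $-v^*\ge Lc_0=L/H(0)$.

Let $Q\to\infty$ on this fixed fleet. An $\alpha$-competitive seller must have $v^*\le\alpha v\le(\alpha/\alpha_*)(v^*+\varepsilon)$. A $\varphi$-competitive buyer must have $\varphi|v^*|\ge-v\ge\varphi_*(|v^*|-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

Because the clipped weights lie in $[L,U]$, the bound still holds if every inventory can at all times sell at $L$ or buy at $U$.

### 3.3 Optimal algorithm

**Design of threshold values.** For $z\in[\underline x,\tau(\underline x))$, let $u(z)$ be the least $u\ge1$ with $X(u)=z$. Extend this to $[\underline x,\overline x]$ by $u(\tau(x))=u(x)+4$. Then $u(\cdot)$ is increasing, takes values in $[1,4d+2]$, and satisfies $X(u(x))=x$. Put

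$$\mu(x)=M(u(x)),\qquad h(x)=H(u(x)),\qquad \hat x=\tau^{-1}(\overline x).$$

By Lemma 3.3 and (3),

$$\beta\mu(x)-x\ \text{ is nondecreasing and lies in }\big[\beta L-\underline x,\ (\beta-1)^+x\big],\tag{9}$$

$$\tau(\mu(x)+h(x))=\mu(\tau(x))\quad\text{for }x\le\hat x.\tag{10}$$

It follows that $L\le\mu\le U$, and that $\mu$ and $\mu+h$ are nondecreasing on $[\underline x,\hat x]$.

An inventory filled to the fraction $\sigma\in[0,1]$ posts the threshold $\psi(\sigma)$ defined by

$$\int_{\psi(\sigma)}^{\hat x}\frac{dx}{h(x)}=\beta\sigma.$$

By Lemma 3.3(d), $\psi$ decreases continuously from $\psi(0)=\hat x$ to $\psi(1)=\underline x$. It is Lipschitz, with $\psi'=-\beta h(\psi)$ almost everywhere. It is piecewise exponential for selling and piecewise linear for buying. The inventory offers to charge at prices below $\psi(\sigma)$ and to discharge at prices above $\tau(\psi(\sigma))$.

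> **Algorithm 1: price-curve algorithm (PCA).** In each slot:
>
> 1. Multiply every ask by $\max(1,\beta)$ and every bid by $\min(1,\beta)$. Let $\hat V_t(y)$ be the payoff (1) at these adjusted prices.
> 2. Among the $y\in\mathcal Y_t$ that keep all levels feasible, choose one that maximizes
> $$\hat V_t(y)+\sum_iB_i\int_0^{s_{i,t}/B_i}(\psi(\sigma)+\delta)\,d\sigma.$$

Step 2 is a concave maximization. It depends on the past only through the current levels.

**Theorem 3.5.** *On every instance,*

$$V(\mathrm{OPT})\le\beta\Big(V(\mathrm{PCA})+U\sum_is_{i,T}\Big).$$

*Hence PCA is $\alpha_*$-competitive for selling and $\varphi_*$-competitive for buying.*

The additive term values the leftover stock at $U$, as in [5].

Fix a slot, and let $x_i=\psi(s_{i,t}/B_i)$ be the threshold of inventory $i$ at the end of it. We assign two prices to each end of a route:

| End of route | First price | Second price |
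|---|---|---|
| supplier with ask $p$ | $\max(1,\beta)p$ | $\beta p$ |
| customer with bid $p$ | $\min(1,\beta)p$ | $\beta p$ |
| inventory $i$ as destination | $x_i$ | $\beta\mu(x_i)$ |
| inventory $i$ as origin | $\tau(x_i)$ | $\beta\tau(\mu(x_i)+h(x_i))$ |

For a route $r$, let $G_r$ be the first price of its destination minus that of its origin. Define $G'_r$ in the same way from the second prices. The vector $G$ is the gradient of the objective in Algorithm 1 at the chosen flow $y$.

**Lemma 3.6.** *For every $y'\in\mathcal Y_t$, whether or not it respects the levels of PCA,*

$$\langle G,y'\rangle\le\langle G,y\rangle\le\langle G',y\rangle.$$

**Proof.** Every origin has first price at least $\underline x$, and every destination has first price at most $\overline x$. Therefore $G_r\le0$ if $r$ enters an inventory that ends the slot full, or leaves one that ends it empty.

Suppose $\langle G,y'\rangle>\langle G,y\rangle$. We may assume that $y'$ uses only routes with $G_r>0$. An inventory that ends full then has net inflow at most $0$ under $y'$ and at least $0$ under $y$. The reverse holds for one that ends empty. A small step from $y$ toward $y'$ thus keeps all levels feasible and increases the objective, a contradiction. This proves the first inequality. It also shows that $y_r=0$ whenever $G_r<0$.

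For the second inequality, it suffices to show $G'_r\ge G_r$ whenever $G_r\ge0$. Call the second price minus the first price the *gap* of an end. We need the gap of the destination to be at least the gap of the origin.

A supplier has gap at most $\beta L-\underline x\le0$. A customer with first price $x$ has gap $(\beta-1)^+x$. By (10), an inventory end with first price $x$ has gap $\beta\mu(x)-x$. Since $G_r\ge0$, the destination has the larger first price, and (9) gives the claim for each of the four types of route. ∎

**Proof of Theorem 3.5.** Let $s_i$ and $s_i^*$ be the levels of PCA and OPT. Define

$$\Phi=\sum_i\Big[s_i^*\big(\psi(s_i/B_i)+\delta\big)-\beta B_i\int_0^{s_i/B_i}\big(\mu(\psi(\sigma))+\delta\big)\,d\sigma\Big].$$

In each slot we first move the levels of PCA and then those of OPT. Call the resulting changes $\Delta_1\Phi$ and $\Delta_2\Phi$.

The derivative of $\Phi$ in $s_i$ is $-\beta\,[\mu+(s_i^*/B_i)h+\delta]$, evaluated at $\psi(s_i/B_i)$. If $s_i$ rises during the slot, all intermediate thresholds are at least $x_i$, so the bracket is at least $\mu(x_i)+\delta$. If $s_i$ falls, the bracket is at most $\mu(x_i)+h(x_i)+\delta$. In both cases the contribution of $i$ to $\Delta_1\Phi$ is at most

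$$-\beta\big(\mu(x_i)+\delta\big)I_i+\beta\big(\mu(x_i)+h(x_i)+\delta\big)O_i/\rho.$$

Together with (1), this gives

$$\beta V_t(\mathrm{PCA})-\Delta_1\Phi\ge\beta b_t+\langle G',y\rangle.\tag{11}$$

Let $y^*$ be the flow of OPT. Then $\Delta_2\Phi=\sum_i(x_i+\delta)(I_i^*-O_i^*/\rho)$. For selling, $b_t$ minus the asks paid is nonnegative, so multiplying it by $\beta>1$ does not decrease it. For buying, $b_t$ plus the bids received is nonpositive, so multiplying it by $\beta<1$ does not decrease it. Hence

$$V_t(\mathrm{OPT})+\Delta_2\Phi\le\beta b_t+\langle G,y^*\rangle.\tag{12}$$

By Lemma 3.6, (11) and (12),

$$V_t(\mathrm{OPT})+\Delta_1\Phi+\Delta_2\Phi\le\beta V_t(\mathrm{PCA}).$$

PCA never discards energy, and discarding by OPT only lowers $\Phi$. Initially $\Phi=0$. By (10), $\mu(x)+\delta\le\mu(\tau(x))\le U$ for $x\le\hat x$, so finally $\Phi\ge-\beta U\sum_is_{i,T}$. Summing over the slots proves the theorem. ∎

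### 3.4 Two variants

The first variant shows that the second logarithm in $\alpha_*$ comes entirely from transfers between inventories. Its upper bounds apply in particular to the single cost-aware inventory of [5]. The second variant allows mixed storage technologies and lossy lines. Both are proved in Appendix A.3.

**Proposition 3.7.** *Over networks with no route between two inventories, the optimal selling ratio is the solution of $\alpha=1+\ln\frac{\tau^{-1}(U)}{\alpha L}$. The optimal buying ratio is $\frac12\big(1+U/\tau(L)\big)$.*

**Proposition 3.8.** *Consider selling with $\delta=0$. The optimal ratio remains $\alpha_*$ if each inventory has its own efficiency $\rho_i\le\rho$, and each route delivers only a fraction $\kappa_r\in(0,1]$ of the energy sent on it.*

## 4 Learning-augmented Algorithms for Networks of Inventories

We simulate PCA alongside ADV and follow a mixture of the two. The weight on ADV decays exponentially as ADV falls behind. Let $W=UB$.

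> **Algorithm 2: learning-augmented algorithm.** Fix $\varepsilon\in(0,1/2]$, and set $\zeta_0=0$ and $\omega_0=1$. In each slot:
>
> 1. Compute $\ell_t=V_t(\mathrm{ADV})-V_t(\mathrm{PCA})$.
> 2. Set $\zeta_t=\zeta_{t-1}+\ell_t/(1+\varepsilon)$ if $\ell_t\ge0$, and $\zeta_t=\zeta_{t-1}+\ell_t/(1-\varepsilon)$ otherwise.
> 3. Set $\omega_t=\min\{1,\exp(\varepsilon\zeta_t/W)\}$.
> 4. Follow the flow $\omega_ty_t^{\mathrm{ADV}}+(1-\omega_t)y_t^{\mathrm{PCA}}$, curtailed as in Lemma 4.2.

**Theorem 4.1.** *For all sufficiently small $\varepsilon$, Algorithm 2 is $(1+O(\theta^2\varepsilon))$-consistent. It is $\alpha_*$-robust for selling and $\varphi_*$-robust for buying. The additive constants are $O_\theta(W/\varepsilon)$. No algorithm has better robustness, whatever its consistency.*

Thus the ideal pairs $(1,\alpha_*)$ and $(1,\varphi_*)$ can be approached arbitrarily closely. This is compatible with the $k$-search lower bounds of [5], which allow no additive constant.

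When the weight changes, the mixture may call for energy that the algorithm does not hold. The next lemma, proved in Appendix B, shows that each missing unit is paid for only once, however far the shortage travels.

**Lemma 4.2.** *For any weights $\omega_t\in[0,1]$ chosen online, there is a feasible online schedule whose payoff is at least*

$$V(\mathrm{PCA})+\sum_t\big(\omega_t\ell_t-W|\omega_t-\omega_{t-1}|\big).$$

**Proof of Theorem 4.1.** Define $\Psi(\zeta)=\zeta$ for $\zeta\ge0$, and $\Psi(\zeta)=(W/\varepsilon)(\exp(\varepsilon\zeta/W)-1)$ for $\zeta<0$. This function is convex and increasing, and $\Psi(\zeta)\ge\max\{\zeta,-W/\varepsilon\}$. Also

$$\omega_t=\Psi'(\zeta_t)=\min\{1,\ 1+\varepsilon\Psi(\zeta_t)/W\}.$$

Write $\Delta\Psi=\Psi(\zeta_t)-\Psi(\zeta_{t-1})$, which has the sign of $\ell_t$. The display gives $W|\omega_t-\omega_{t-1}|\le\varepsilon|\Delta\Psi|$. Convexity gives $\Delta\Psi\le\omega_t(\zeta_t-\zeta_{t-1})$, which means $\Delta\Psi+\varepsilon|\Delta\Psi|\le\omega_t\ell_t$. By Lemma 4.2,

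$$V(\mathrm{ALG})\ge V(\mathrm{PCA})+\Psi(\zeta_T)\ge\max\Big\{V(\mathrm{PCA})-\frac W\varepsilon,\ \ V(\mathrm{ADV})-2\varepsilon\sum_t|\ell_t|\Big\}.$$

The first bound and Theorem 3.5 give robustness. For consistency we bound $\sum_t|\ell_t|$.

For buying, all slot costs are nonnegative. Thus $\sum_t|\ell_t|$ is at most the sum of the costs of ADV and PCA. By Theorem 3.5, this is at most $1+\varphi_*$ times the cost of ADV, plus $W$.

For selling, the first bound already suffices if $V(\mathrm{ADV})\le V(\mathrm{PCA})$. Otherwise $\sum_t|\ell_t|\le2\sum_t\ell_t^+$. Each slot payoff is a nonnegative revenue minus a usage cost. With $a=\sum_ta_t$, every schedule has total revenue at most $Ua$. Since $V(\mathrm{PCA})\ge-W$, the total usage cost of PCA is at most $Ua+W$. Hence $\sum_t|\ell_t|\le4Ua+2W$. Finally,

$$La\le V(\mathrm{OPT})\le\alpha_*\big(V(\mathrm{ADV})+W\big).$$

Since $\alpha_*,\varphi_*\le\theta$, consistency follows in both versions.

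The lower bound on robustness is Theorem 3.4, applied with advice that never routes anything. ∎

## 5 Conclusion

We have found the optimal competitive ratios for selling and buying energy over networks of inventories with conversion loss and usage cost. One threshold function, the same for every inventory, attains the optimum. Predictions can be added without changing the worst-case ratio.

The ratios are tight over the class of all networks, and a particular network, such as a single battery, may admit a better one. The model treats energy as divisible and uses transport constraints, so it does not cover Kirchhoff's voltage law. The optimal ratio for grids whose lines never change remains open, as does the case of inventories with different usage costs.

## A Proofs on Optimal Algorithms

### A.1 Proof of Lemma 3.3

The map $\tau^n$ is affine with slope $\rho^{-n}$. We first record the identity

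$$\beta\,\tau^n\big(A(z)+nw_n(z)\big)=\max(1,\beta)\,\tau^n(z).\tag{13}$$

For selling it holds because $A(z)+nw_n(z)=z$. For buying,

$$\tau^n\big(A(z)+nw_n(z)\big)=\tau^n(L)+\varphi_*\rho^{-n}(z-L)+(\varphi_*-1)\tau^n(L)=\varphi_*\tau^n(z).$$

If $d\ge2$, apply (13) to $(n,z)=(d,\underline x)$ and to $(n,z)=(d-1,\tau(\underline x))$. Since $A(\underline x)=L$, we get

$$\tau\big(L+dw_d(\underline x)\big)=A(\tau(\underline x))+(d-1)w_{d-1}(\tau(\underline x)).$$

Together with (3), this yields

$$\Gamma(4)=\big(\tau(\underline x),\ A(\tau(\underline x)),\ w_{d-1}(\tau(\underline x))\big).$$

Thus the segment $[1,2]$ consists of the points $(z,A(z),w_d(z))$. For $d\ge2$, the segment $[3,4]$ consists of the points $(z,A(z),w_{d-1}(z))$. For $d=1$, we have $\Gamma(0)=\Gamma(1)$ and $\Gamma(2)=\Gamma(3)$.

Next we show that

$$w^+\ge w_d(z^*),\qquad w^-\ge w_d(\underline x).\tag{14}$$

This is trivial for $d=1$. For selling it follows from $\rho\tau(\underline x)\ge\underline x$. For buying with $d\ge2$, note that

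$$\Lambda_n=L+\delta(1+\rho)(1+\rho+\dots+\rho^{n-1}).$$

So $\Lambda_n/n$ is decreasing, which gives the first inequality. It also follows that $n^2/\Lambda_n$ is increasing, so (2) implies

$$(d-1)^2(\tau(L)-L)<\Lambda_{d-1}.\tag{15}$$

Therefore $\Lambda_d/\rho=\Lambda_{d-1}+\tau(L)-L\le\Lambda_{d-1}\,d/(d-1)$. This is the second inequality.

*Part (a).* The statements about $H$ and $X$ are immediate. Iterating (3) gives

$$\Gamma(u+4j)=\big(\tau^j(X),\ \tau^j(M+jH),\ \rho^{-j}H\big),\tag{16}$$

where $X,M,H$ are evaluated at $u$. If a segment of $[0,4]$ has increments $(\Delta X,\Delta M,\Delta H)$, then along its $j$-th copy $e$ changes by

$$\rho^{-j}\big(\beta\Delta M-\Delta X+\beta j\Delta H\big).$$

Only copies with $j\le d$ occur.

- On $[0,1]$ we have $\Delta X=0$ and $\Delta M=-d\,\Delta H$, and $\Delta H\le0$ by (14). The change is $\rho^{-j}\beta(j-d)\Delta H\ge0$.
- On $[1,2]$, on $[2,3]$, and on $[3,4]$ when $d\ge2$, we have $\beta\Delta M=\Delta X$. Also $\Delta H\ge0$, by (14) and the monotonicity of $w_n$ in $z$.
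- If $d=1$, the segment $[3,4]$ occurs only with $j=0$. Along it, $e$ goes from $\beta L-\underline x\le0$ to $(\beta-1)^+\tau(\underline x)\ge0$, by (13).

Hence $e$ is nondecreasing, and so is $M=(e+X)/\beta$.

*Part (b).* We have $M=A(X)$, and hence $e=\beta L-\underline x$, on $[1,\min(4,4d-1)]$. Monotonicity covers $[0,1]$.

*Part (c).* By (13) and (16), $e=(\beta-1)^+X$ at the $n$-th shift of any point $(z,A(z),w_n(z))$. This covers the corners $4d$, $4d+1$ and $4d+2$, and also $4d-1$ when $d\ge2$. So equality holds on $[\max(4,4d-1),4d+2]$. On the last segment, $X$ is constant and $e$ is nondecreasing. This proves the lower bound.

For buying, the upper bound follows from $e\le e(4d+2)=0$. For selling, it states that $M\le X$. Every corner in $[1,4d+2]$ is the $j$-th shift of some point $(z,A(z),w_n(z))$ with $j\le n$. At such a corner, $M=\tau^j(A(z)+jw_n(z))\le\tau^j(z)=X$.

*Part (d).* The shift (3) preserves $dX/H$. On $[0,4d-1]$, the coordinate $X$ varies only along $d$ copies of $[1,2]$ and $d-1$ copies of $[3,4]$. The integral therefore equals $\int_{\underline x}^{\tau(\underline x)}n/w_n(z)\,dz$, where $n=n_{\overline x}(z)$ and the integrand is zero if $n=0$. By (2), this is $\beta$ in both versions. ∎

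### A.2 Proof of Corollary 3.2

Let $\delta=0$. Then $d-1=\lfloor Y/\lambda\rfloor$ and $\ln(z^*/\underline x)=\lambda\xi$. Equation (2) becomes

$$\alpha_*-1=\lambda\big(\xi d^2+(1-\xi)(d-1)^2\big)=Y^2/\lambda+\lambda\xi(1-\xi).$$

In particular $Y^2\le\lambda\theta$. As $\rho\to1$, we get $Y\to0$ and so $\alpha_*\to\theta$.

Now fix $L,\rho,\delta$ and let $\theta\to\infty$. Equation (2) forces $\alpha_*\to\infty$.

If $\rho<1$, the interval of integration has logarithmic length $\lambda+o(1)$. On it, $n_U(z)=\ln(\theta/\alpha_*)/\lambda+O(1)$. Thus $\alpha_*=O(\ln^2\theta)$, so $\ln(\theta/\alpha_*)\sim\ln\theta$, and $\alpha_*\sim\ln^2\theta/\lambda$.

If $\rho=1$, the logarithmic length is $(1+o(1))\,2\delta/(\alpha_*L)$, and $n_U(z)=(\theta-\alpha_*)L/(2\delta)+O(1)$. Thus $\alpha_*^2\sim(\theta-\alpha_*)^2L/(2\delta)$, which gives the stated limit.

For buying, (15) and $\Lambda_{d-1}\le L+2\delta(d-1)$ bound $d$ independently of $\theta$. Since $U/\varphi_*<\tau^{d+1}(L)$ and $\varphi_*<\theta$, we obtain $\varphi_*=\Theta(\theta)$. ∎

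### A.3 Proofs of Propositions 3.7 and 3.8

**Proof of Proposition 3.7.** Define $\beta$, $\underline x$, $\overline x$, $A$ and $w_1$ from the stated ratios. Build $\Gamma$ with $d=1$ and $z^*=\tau^{-1}(\overline x)$, even if $z^*\ge\tau(\underline x)$, and omit the segment $(3,4)$. The stated ratios are exactly those for which

$$\int_{\underline x}^{z^*}\frac{dz}{w_1(z)}=\beta.$$

On $[0,3]$ we have $e=\beta L-\underline x$. On $[4,7]$ we have $e=(\beta-1)^+X$, by (13). So Lemma 3.3 holds on each of these two pieces, and $X\in[\underline x,\overline x]$ on both.

In the lower bound we now have $R<P$. No slot contains both kinds of label, so the offline schedule needs no transfers, and the proof of Theorem 3.4 applies. For the algorithm, take $\mu=A$ and $h=w_1$ on $[\underline x,\hat x]$, and read $\mu(\tau(x))$ as $\tau(\mu(x)+h(x))$. The proof of Theorem 3.5 compares the two pieces only on routes between two inventories, which are absent. ∎

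**Proof of Proposition 3.8.** The lower bound is inherited. An inventory with efficiency $\rho_i$ is equivalent to one with efficiency $\rho$ whose outgoing routes have an extra factor $\rho_i/\rho$. It therefore suffices to treat lossy routes.

In $G_r$ and $G'_r$, the price of the destination is now multiplied by $\kappa_r$. The only step that needs a new argument is that $G_r\ge0$ implies $G'_r\ge G_r$.

Consider the ratio of the gap to the first price. It is $0$ for suppliers and $\alpha_*-1$ for customers. For an inventory end with first price $\tau^j(z)$, where $z\in[\underline x,\tau(\underline x))$, it is $(\alpha_*-1)j/n_U(z)$ by (16). This is nondecreasing in the first price. For $d=1$ that is clear, and for $d\ge2$ it follows from $j/d\le j/(d-1)\le(j+1)/d$ for $j\le d-1$.

Let the origin and destination have first prices $x$ and $x'$, and ratios $\nu$ and $\nu'$. If $G_r=\kappa_rx'-x\ge0$, then $x'\ge x$ and so $\nu'\ge\nu\ge0$. Hence $G'_r-G_r=\nu'\kappa_rx'-\nu x\ge0$. ∎

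## B Proof of Lemma 4.2

Let $y$ be the mixed flow of slot $t$, with inflows $I_i$ and outflows $O_i$. Let $v_i$ be the same mixture of the levels of ADV and PCA at the start of the slot. By convexity, $y\in\mathcal Y_t$ and $y$ is feasible from the *virtual levels* $v$. Its payoff is $V_t(\mathrm{PCA})+\omega_t\ell_t$.

Before the slot, discard any energy above the virtual levels, so that the real levels satisfy $s_i\le v_i$. Call $\sum_i(v_i-s_i)$ the *shortfall*. It is initially zero, and between slots $t-1$ and $t$ it grows by at most $B|\omega_t-\omega_{t-1}|$.

Write $o(r)$ for the origin of route $r$. Put $q=1$ at suppliers, and choose $q_i\in[0,1]$ at inventories so that

$$q_i(v_i+I_i)=s_i+\sum_{r\text{ into }i}q_{o(r)}\,y_r.$$

If $v_i+I_i=0$, both sides vanish and we take $q_i=1$. For the other inventories, dividing by $v_i+I_i$ defines a continuous map of the unit cube into itself, so a solution exists by Brouwer's theorem.

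Send $q_{o(r)}y_r$ on each route $r$. This flow lies in $\mathcal Y_t$. The new real level is $q_i(v_i+I_i-O_i/\rho)$, which lies between zero and the new virtual level. The schedule is therefore feasible.

Every curtailed unit originates at an inventory, where it lowers the shortfall by $1/\rho\ge1$. If its destination is an inventory, it raises the shortfall there by $1$. Hence the shortfall falls by at least the amount withheld from customers. The shortfall is never negative, so the total amount withheld over all slots is at most $B\sum_t|\omega_t-\omega_{t-1}|$.

Each withheld unit loses at most $U$. Curtailment leaves the asks paid unchanged and does not increase usage costs. The lemma follows. ∎
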